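# LOAD: Leakage of All Data from Batch Schedules in Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated learning, the server knows which samples enter each batch. The CAFE attack uses this knowledge to split the batch gradients of a fully connected layer into per-sample terms, and its guarantee needs at least as many rounds as there are samples. We ask which sequences of batches determine the data at all. Our answer is a counting criterion for *leakage of all data* (LOAD). It applies to every schedule and is necessary and sufficient up to a constant factor in the layer width. For square layers the factor is asymptotically two. The criterion contains an obstruction that parameter counting misses, namely groups of samples that become indistinguishable once a few combinations of rounds are discarded. We also find two sharp thresholds. For $N$ samples, random batches of size $K=o(N)$ and a wide $d_1\times d_2$ layer, the data are determined after asymptotically $\max\{(N/K)\ln N,\ N/d_1+N/d_2\}$ rounds. Two epochs determine the inputs of a $d\times d$ layer exactly when $K\le d$ and no two samples share both of their batches. The results are information-theoretic and concern exact gradients at fixed model parameters.

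## 1 Introduction

In vertical federated learning (VFL), several workers hold different features of the same $N$ samples. They must process the same samples in each round, so the server announces the indices of every batch. Jin et al. [1] turned this requirement into an attack, called CAFE, on the first fully connected (FC) layer. CAFE first solves for the per-sample output gradients $V$ from the bias gradients. It then solves for the layer inputs $H$ from the weight gradients. Both steps provably converge when the model is fixed, $N$ is smaller than the output width $d_2$, and $V$ has rank $N$. The authors raise finite-round analysis as a direction for further work.

The first step is a linear system whose matrix lists the batches, so it needs $N$ linearly independent batches. The same count appears in the analysis of multi-round secure aggregation [2]. However, the gradient of one sample at an FC layer has rank one, and this count makes no use of that fact. This suggests the following question.

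> *For which batch schedules do the gradients of an FC layer determine all of its inputs?*

Our contributions are as follows.

**C1)** We give a criterion that answers the question for every schedule, up to a constant factor in the width (Theorem 1). It places no restriction on $N$ or on the batch size.

**C2)** We show that counting equations and unknowns, even on every subset of the samples, can underestimate the required width by a factor of order $\sqrt N$.

**C3)** For the random batches used in CAFE, we find the number of rounds with its leading constant (Theorem 2). The ratio of $N$ to this number is $\min\{K/\ln N,\ d_1d_2/(d_1+d_2)\}$.

**C4)** We solve the case of two epochs on a square layer exactly (Theorem 3). We also treat batches much larger than the width, and smooth networks in which $V$ is a function of $H$.

## 2 Related Work

Zhu et al. [4] recovered training data by matching gradients. Exact recovery from one round is possible when ReLU activations make the output gradients sparse [5, 6]. Provable approximate recovery is known for wide random two-layer networks [7]. These methods do not use the way that batches overlap. Multi-round attacks do use it [2, 3], but they treat individual updates as unstructured vectors, and so need $N$ rounds to recover all of them.

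Our problem is a canonical polyadic tensor decomposition in which one factor matrix, the schedule, is known. Kruskal's theorem [8] and its generalization by Lovitz and Petrov [9] apply to specific factors. Domanov and De Lathauwer [10, Proposition 1.20] treat a known factor. When $N$ is much larger than the width, all of these conditions need nearly $N$ rounds or more (Table 1). Sørensen and De Lathauwer [11] give further sufficient rank conditions for a known factor. Results close to the parameter count, such as [12], take all three factors to be generic. They do not apply to a given zero-one schedule, for which that count can be wrong (Section 3.2). We know of no earlier criterion for an arbitrary known factor that is tight up to a constant.

**Table 1:** Guarantees that $T$ rounds determine all $N$ samples.

| Result | Schedule | Requirement | Efficient attack given |
|---|---|---|---|
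| CAFE [1] | random | $T\ge N$ and $N<d_2$ | yes |
| So et al. [2] | random | $T\ge N$ | yes |
| Kruskal-type conditions [8, 9] | any | at least $T>2N-d_1-d_2$ | no |
| Known factor [10] | any | at least $T>N-d_2$ | no |
| Theorem 1 | any | LOAD, tight up to a constant | no |
| Theorem 2 | random | $T\sim\max\{\frac NK\ln N,\frac N{d_1}+\frac N{d_2}\}$, sharp | no |

**Borrowed techniques.** We use the language of rigidity, as Singer and Cucuringu [13] did for matrix completion. Lemma 2 goes back to Flanders [14]. Lemmas 4 and 5 adapt the stationarity argument of Ådlandsvik [15], in the form developed by Blomenhofer and Casarotti [16]. That argument adds summands, whereas ours adds coordinates. Obtaining global uniqueness from local uniqueness with a little room to spare is in the spirit of [17]. Specializing to coordinate vectors is standard for secant varieties [18] and for matroid unions [19].

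## 3 LOAD: Leakage of All Data from Batch Schedules

### 3.1 Preliminaries

**Gradients.** As in the theorems of [1], the model parameters are fixed. Sample $n$ has input $h_n\in\mathbb R^{d_1}$ to the FC layer. The gradient of its loss with respect to the layer output is $v_n\in\mathbb R^{d_2}$. We write $H=(h_n)_{n\le N}$ and $V=(v_n)_{n\le N}$.

**Batch schedule.** A schedule is a $T\times N$ matrix $S$, with $S_{tn}=1$ if sample $n$ is in batch $t$ and $S_{tn}=0$ otherwise. Theorem 1 also allows arbitrary real weights. The $n$-th column of $S$ is denoted by $c_n\in\mathbb R^T$. After undoing the batch normalizing factor and stacking the weight and bias gradients, the server holds

$$G_t=\sum_{n=1}^N S_{tn}\begin{pmatrix}h_n\\1\end{pmatrix}v_n^\top\in\mathbb R^{(d_1+1)\times d_2},\qquad t=1,\dots,T.\tag{1}$$

**Leakage.** We say that $S$ *leaks* at width $(d_1,d_2)$ if, for Lebesgue-almost every $(H,V)$, no other pair gives the same $G_1,\dots,G_T$. As in the first two steps of CAFE, $H$ and $V$ are separate unknowns. Section 4.4 treats the dependence of $V$ on $H$.

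### 3.2 Why is counting parameters not enough?

A set $A$ of samples has $(d_1+d_2)|A|$ unknowns. It affects at most $(d_1+1)d_2\operatorname{rank}(c_n:n\in A)$ independent observations. One might expect leakage whenever the columns are distinct and every set passes this count.

To see why this fails, split the samples into pairs and use each pair as a batch. Then add one batch containing one member of each pair. The columns are distinct and every set $A$ has rank at least $|A|/2$. So the count is satisfied for $d_1=d_2=d\ge3$.

However, the gradient of a pair has rank two, and it has a two-parameter family of splittings into rank-one terms. These $N$ parameters must all be fixed by the last round, which supplies only $d(d+1)$ numbers. Leakage therefore needs $d(d+1)\ge N$.

Here the samples collide once one round is discarded. In general, one must allow any subspace of $\mathbb R^T$ to be discarded. Our main theorem says that, up to a constant factor, there is no further obstruction.

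### 3.3 The LOAD criterion

Let $U\subseteq\mathbb R^T$ be a subspace, and let $z(U)$ be the number of samples with $c_n\in U$. Put two of the remaining samples in the same *class* if their columns are proportional modulo $U$. Let $\beta_n(U)$ be the size of the class of $n$. The *load* of $U$ is

$$\Gamma_{p,k}(U)=(p+k)\,z(U)+\sum_{n:\,c_n\notin U}\big(\min\{\beta_n(U),k\}-1\big).\tag{2}$$

The first term counts parameters and the second counts collisions.

**Theorem 1.** *Let $S$ be any real $T\times N$ matrix.*

*(a) If $\Gamma_{d_1,d_2}(U)>(d_1+1)d_2\dim U$ for some subspace $U$, then $S$ does not leak. In fact, almost every $(H,V)$ lies on a curve of pairs with identical gradients.*

*(b) Let $k\ge2$ be an integer with $2k\le d_2$ and $3k<d_1$. If $\Gamma_{d_1,k}(U)\le d_1k\dim U$ for every subspace $U$, then $S$ leaks.*

When $d_1>3d_2/2$ and $d_2\ge4$, one can take $k=\lfloor d_2/2\rfloor$. The sufficient condition is then the necessary condition for a layer of half the output width, with $d_1$ in place of $d_1+1$. For weighted schedules this factor of two is unavoidable: part (b) fails at $d_2=2k-3$ (Appendix B.5).

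**Corollary 1.** *Let $\omega$ be the least positive integer such that $\Gamma_{\omega,\omega}(U)\le\omega(\omega+1)\dim U$ for all $U$, with $\omega=\infty$ if there is none. At width $(d,d)$, the schedule does not leak if $d<\omega$, and it leaks if $d\ge2\omega+5$.*

The proof of Theorem 1 is in Appendix B. For part (b), suppose that some first-order change of the data preserves all gradients. We extract an overloaded subspace in three steps.

**Step I: Confine each sample to a few others.** As output coordinates are added, a proper subspace in which $v_n$ can move keeps shrinking until it is spanned by some of the vectors $v_m$. This costs half of the output width and produces a combinatorial pattern.

**Step II: Count the constraints.** For a minimal pattern, the constraints imposed by the input coordinates are independent. The existence of a change then becomes a numerical inequality.

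**Step III: Find the subspace.** We factor out the directions of $\mathbb R^T$ that the pattern nearly fills. In the quotient, every mixing of samples other than a collision is paid for by the constraints it creates. The subspace that was factored out is therefore overloaded.

### 3.4 Defense strategy: Reusing batches

An *epoch* is a partition of the samples into batches of size $K$. Keeping groups of samples together is the defense proposed in [2], and Theorem 1(a) bounds how many exceptions it tolerates.

Suppose that one epoch with $K\le d_2$ is repeated any number of times, and that $\Delta$ arbitrary rounds are added. Let $U$ be spanned by the coordinates of the added rounds. Its classes are the original batches, so the schedule cannot leak unless

$$\Delta\ge\frac{N(K-1)}{(d_1+1)d_2}.$$

This only prevents recovery of *all* samples from (1). Individual samples may still be exposed, and other layers or data priors may reveal more.

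## 4 Case Studies

We now consider specific schedules. All statements are proved in Appendices C–E, and we report no experiments.

### 4.1 Random batches

**Theorem 2.** *Let the batches be independent uniformly random $K$-subsets. Suppose that $N,d_1,d_2\to\infty$ and $K=o(N)$, and put*

$$T^*=\max\Big\{\frac NK\ln N,\ \frac N{d_1}+\frac N{d_2}\Big\}.$$

*Fix $\varepsilon\in(0,1)$. The probability that $S$ leaks tends to $1$ if $T\ge(1+\varepsilon)T^*$, and to $0$ if $T\le(1-\varepsilon)T^*$.*

For a square layer and $K\le(d/2)\ln N$, the data are thus determined asymptotically as soon as every sample has been used.

### 4.2 Two epochs

**Theorem 3.** *Let $S$ consist of two epochs with batch size $K$. If $K\le\min\{d_1,d_2\}$ and no two samples share both of their batches, then $S$ leaks. When $d_1=d_2$, both conditions are necessary.*

This holds for every $N$ and every pair of shuffles. It includes $K=d_1=d_2$, where every weight gradient has full rank.

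### 4.3 Batches larger than the width

**Corollary 2.** *Let $S$ consist of $\nu\ge2$ epochs with batch size $K$, in which no two samples meet twice. Let $d_1=d_2=d\ge7$. Then $S$ leaks if $K\le1+(\nu-1)^2(d-7)/(8\nu)$, and it does not leak if $K>\nu(d+1)/2$.*

### 4.4 Gradients of a smooth network

In a network, $v_n=\nabla\ell_n(\Theta_1^\top h_n+\theta_0)$. Here $\Theta_1$ and $\theta_0$ are the weights and bias of the layer, and $\ell_n$ combines the later layers with the loss for the label of sample $n$. The positive results transfer at a cost of $d_2$ input coordinates.

**Corollary 3.** *Suppose that $\Theta_1$ has rank $d_2<d_1$, and that each $\ell_n$ is $C^2$ with a Hessian that is nonsingular almost everywhere. If $S$ leaks at width $(d_1-d_2,d_2)$, then for almost every $H$ the network's gradients (1) determine $H$ and $V$. The attacker does not need to know the labels or the later layers.*

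The Hessian condition holds, for example, for one hidden tanh layer with nonzero output weights and logistic loss.

## 5 Conclusions

Up to a constant factor in the width, a batch schedule determines the inputs of an FC layer unless some subspace is overloaded by parameters and collisions. For random batches, and for two epochs on a square layer, we found the sharp thresholds. Far fewer than $N$ rounds can suffice, so a schedule of low rank is not by itself a protection.

We have not given an efficient attack at these thresholds, or bounds for noisy gradients or changing parameters. It is also open whether the factor of two in Theorem 1(b) is needed for zero-one schedules.

---

# Supplementary Material

## A Rigidity and Leakage

**Conventions.** *Generic* means outside a proper algebraic subset. The varying subspaces below are built from kernels, images, sums and intersections of matrices that are polynomial in $(H,V)$. Each has a generic dimension and depends rationally on $(H,V)$ near a generic point. An inclusion between two of them either holds generically or fails generically. A subspace is *fixed* if it does not depend on $(H,V)$.

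For nonzero $h_n\in\mathbb R^p$ and $v_n\in\mathbb R^q$, a *flex* is a family $(a_n,b_n)\in\mathbb R^p\times\mathbb R^q$ with

$$\sum_n c_n\otimes(a_n\otimes v_n+h_n\otimes b_n)=0.\tag{3}$$

The flexes form the kernel of the differential of $(H,V)\mapsto\sum_nc_n\otimes h_n\otimes v_n$. Those of the form $(\lambda_nh_n,-\lambda_nv_n)$ are *trivial*, and they form a space of dimension $N$. We call $S$ *$(p,q)$-rigid* if every flex of a generic $(H,V)$ is trivial. By semicontinuity of rank, one pair $(H,V)$ with only trivial flexes proves rigidity.

**Lemma 1.** *(i) If $S$ is not $(d_1+1,d_2)$-rigid, then almost every $(H,V)$ lies on a curve of pairs with the same gradients (1). (ii) If $S$ is $(d_1,d_2)$-rigid, then it leaks at width $(d_1,d_2)$.*

*Proof.* (i) For $p=d_1+1$, the differential has rank less than $N(d_1+d_2)$ everywhere. The map (1) is the restriction to an affine space of dimension $N(d_1+d_2)$. Apply the constant rank theorem on the generic set where this restriction has maximal rank.

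(ii) Fix a generic $(H,V)$. We first show that

$$c_n\otimes y=\sum_m\lambda_mc_m\otimes v_m\quad\Longrightarrow\quad y=\lambda_nv_n\ \text{ and }\ \lambda_m=0\text{ for }m\ne n.\tag{4}$$

Indeed, put $b_n=y$, put $b_m=0$ for $m\neq n$, and put $a_m=-\lambda_mh_n$ for all $m$. This is a flex, and its triviality gives (4). Taking $y=0$ shows that $E_0=\operatorname{span}\{c_n\otimes v_n\}$ has dimension $N$.

The $N$-tuples of complex $d_1\times d_2$ matrices of rank at most one form an irreducible variety of dimension $N(d_1+d_2-1)$. By rigidity, its image under $(X_n)\mapsto\sum_nc_n\otimes X_n$ has the same dimension. Hence the fiber through our generic point is finite. It contains no tuple with some $X_n=0$, because those tuples have an image of smaller dimension.

Now put $x_n=(h_n,\eta_n)$ with $\eta\in\mathbb R^N$, and suppose that

$$\sum_nc_n\otimes x'_n\otimes v'_n=\sum_nc_n\otimes x_n\otimes v_n.$$

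The first $d_1$ coordinates of the middle factor give a point of the finite fiber. So $E_0'=\operatorname{span}\{c_n\otimes v_n'\}$ is one of finitely many spaces, which do not depend on $\eta$. The last coordinate gives $\sum_n\eta_nc_n\otimes v_n\in E_0'$.

For $\eta$ outside finitely many proper subspaces, this forces $E_0\subseteq E_0'$. Since $\dim E_0'\le N$, the two spaces are equal. By (4), each $v'_n$ is a multiple of $v_n$. Independence of the $c_n\otimes v_n$ then gives $x'_n\otimes v'_n=x_n\otimes v_n$ for all $n$.

The set of $(H,\eta,V)$ where this conclusion fails is semialgebraic, and it is null by Fubini's theorem. It is invariant under $(x_n,v_n)\mapsto(\lambda_nx_n,v_n/\lambda_n)$. Its slice $\eta=(1,\dots,1)$ is therefore null as well. Finally, $(h_n,1)\otimes v_n$ determines $h_n$ and $v_n$ when $v_n\ne0$. ∎

**Lemma 2** (Flanders [14]). *Let $\Phi_x$ be a linear map that depends linearly on $x$. For generic $x$ and every $x'$, we have $\Phi_{x'}(\ker\Phi_x)\subseteq\operatorname{im}\Phi_x$.*

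*Proof.* The rank is constant near $x$, so any $\xi\in\ker\Phi_x$ extends to a smooth curve $\xi_t\in\ker\Phi_{x+tx'}$. Differentiating at $t=0$ gives $\Phi_{x'}\xi=-\Phi_x\dot\xi_0$. ∎

We will use the following special case. Let $P_m$ be fixed subspaces of a common space, and let $v_m\in\mathbb R^j$ be generic. A *relation* is a family $y_m\in P_m$ with $\sum_my_m\otimes v_m=0$. Let $P'_m\subseteq P_m$ be the space of $m$-th entries of relations. Apply Lemma 2 to $\Phi_V(y)=\sum_my_m\otimes v_m$, varying only $v_m$. This gives

$$P'_m\otimes\mathbb R^j\subseteq\sum_lP_l\otimes v_l.\tag{5}$$

Call a set of samples *independent* if its columns $c_n$ are linearly independent.

**Lemma 3.** *Let $C_1,\dots,C_q$ partition the samples, with empty parts allowed. Suppose that, for each $j$, the samples outside $C_j$ can be split into $p$ possibly empty sets $R$ such that each $R\cup C_j$ is independent. Then $S$ is $(p,q)$-rigid.*

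*Proof.* Let $v_n$ be the $j$-th unit vector for $n\in C_j$. Fix $j$, and let $\bar c_n$ denote $c_n$ modulo the span of the columns in $C_j$. If $h_n$ is the $i$-th unit vector on the $i$-th set $R$, then the vectors $\bar c_n\otimes h_n$ with $n\notin C_j$ are independent. So they are independent for generic $H$, simultaneously for all $j$.

The $j$-th output coordinate of (3) reads

$$\sum_{n\in C_j}c_n\otimes(a_n+b_{nj}h_n)+\sum_{n\notin C_j}b_{nj}\,c_n\otimes h_n=0.$$

Passing to the quotient gives $b_{nj}=0$ for $n\notin C_j$. Independence of $C_j$ then gives $a_n=-b_{nj}h_n$ for $n\in C_j$. So every flex is trivial. ∎

## B Proof of Theorem 1

### B.1 Necessity

Put $p=d_1+1$ and $q=d_2$. By Lemma 1(i), it suffices to show that $(p,q)$-rigidity implies $\Gamma_{d_1,d_2}(U)\le pq\dim U$ for every $U$.

Take $(H,V)$ generic. The space $L_n=h_n\otimes\mathbb R^q+\mathbb R^p\otimes v_n$ has dimension $p+q-1$. Rigidity says that $(Y_n)\mapsto\sum_nc_n\otimes Y_n$ is injective on $\prod_nL_n$.

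Consider a class $B$ of size $\beta$, and write $c_n\equiv\lambda_nc\pmod U$ for $n\in B$, with $\lambda_n\ne0$. The families $(Y_n)_{n\in B}$ with $\sum_{n\in B}\lambda_nY_n=0$ form a space of dimension $\beta(p+q-1)-\dim\sum_{n\in B}L_n$.

If $\beta\le q$, then $\sum_{n\in B}L_n$ contains the space $\mathbb R^p\otimes\operatorname{span}\{v_n:n\in B\}$ of dimension $p\beta$. Each $L_n$ adds at most $q-\beta$ dimensions to it. If $\beta>q$, then $\dim\sum_{n\in B} L_n\le pq\le p\beta$. In both cases, the space of families has dimension at least $\beta(\min\{\beta,q\}-1)$.

Choose such a family in each class, and choose $Y_n\in L_n$ freely when $c_n\in U$. This gives a space of dimension at least $\Gamma_{d_1,d_2}(U)$ that injects into $U\otimes\mathbb R^p\otimes\mathbb R^q$. Part (a) follows. ∎

### B.2 Sufficiency, Step I

From now on, $p=d_1>3k$ and $q=d_2\ge2k$, and the hypothesis of (b) holds. By Lemma 1(ii), it suffices to prove that $S$ is $(p,q)$-rigid. Suppose that it is not.

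Edmonds' theorem [20] states that a family of vectors splits into $k$ independent sets if every subfamily $A$ has $|A|\le k\operatorname{rank}A$. It applies to the columns, because the hypothesis gives $z(U)\le k\dim U$. Assigning a different unit vector to each of these sets shows that

$$\text{the vectors }c_n\otimes v_n\text{ are independent for generic }v_n\in\mathbb R^j,\quad j\ge k.\tag{6}$$

In particular, a flex with $b_n\in\mathbb Rv_n$ for all $n$ is trivial.

**Patterns.** We keep $h_n\in\mathbb R^p$, and let the dimension $j$ of the vectors $v_n$ vary. A *pattern* either declares sample $n$ *free*, or assigns to it a set of samples $A_n\ni n$ with $|A_n|\le k$. Define $W_n$ and $w_n$ as follows:

- If $n$ is free, then $W_n=\mathbb R^j$ and $w_n=k+1$.
- Otherwise, $W_n=\operatorname{span}\{v_m:m\in A_n\}$ and $w_n=|A_n|$.

Let $\mathcal B$ be the space of $b\in\prod_nW_n$ for which $(a,b)$ is a flex for some $a$. It contains $\prod_n\mathbb Rv_n$. Let $F_n\subseteq W_n$ be its projection to the $n$-th factor. The pattern is *active* if $\dim\mathcal B>N$ generically in dimension $j=q$. By assumption, the pattern in which every sample is free is active.

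**Lemma 4.** *Fix a pattern and a sample $n$. Suppose that $F_n$ has generic dimension $f\le k$ when $j=k+1$. Then there is a set $A\ni n$ with $|A|\le f$ such that, generically for $j=q$,*

$$F_n\subseteq\operatorname{span}\{v_m:m\in A\}.$$

*Proof.* Write $F(V)$ for $F_n$, with $H$ generic throughout. Let $f_j$ be its generic dimension. We use two properties.

- **(P1)** For every linear map $\pi$, we have $\pi F(V)\subseteq F(\pi V)$, where $\pi V=(\pi v_m)_m$. Equality holds if $\pi$ is invertible. To see this, apply $\pi$ to the last factor of (3).
- **(P2)** $F(V)$ is unchanged when one $v_m$ is multiplied by a nonzero scalar. To see this, divide $a_m$ by the same scalar.

*The dimensions do not increase.* Suppose that $j\ge k+1$ and $f_j\le k$. Take $V$ generic in dimension $j+1$, and take a generic $\pi:\mathbb R^{j+1}\to\mathbb R^j$. Then $\pi V$ is generic, so (P1) gives $\min\{f_{j+1},j\}\le f_j<j$. Hence $f_{j+1}\le f_j$, and by induction

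$$k\ge f=f_{k+1}\ge f_{k+2}\ge\dots\ge f_q\ge1.$$

There are $q-k\ge k$ terms $f_j$ in this chain. If they strictly decrease, then $f_q=1$ and we can take $A=\{n\}$. Otherwise, $f_{j+1}=f_j$ for some $j$ with $k+1\le j<q$.

*A stationary space is spanned by samples.* For this $j$, take $V$ and $\pi$ as above, and write $F=F(V)$. Now $\pi F=F(\pi V)$, since the dimensions agree. Denote classes modulo $F$ by brackets. The quotient $\mathbb R^{j+1}/F$ has dimension at least two.

Fix $\xi\in F$. For a smooth curve $V_t$ with $V_0=V$, choose a smooth curve $\xi_t\in F(V_t)$ with $\xi_0=\xi$. The class $[\dot\xi_0]$ depends only on $\dot V_0$, and does so linearly. Let $\delta_m(y)$ be this class when $v_m$ moves with velocity $y$ and the other vectors stay fixed.

If $y$ spans $\ker\pi$, then replacing $v_m$ by $v_m+ty$ does not change $\pi V$. By (P1),

$$F(V_t)\subseteq\pi^{-1}F(\pi V)=F+\mathbb Ry.$$

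So $\delta_m(y)\wedge[y]=0$ for generic $y$, and hence for all $y$. For $y\notin F$, write $\delta_m(y)=\alpha_m(y)[y]$. By linearity, $\alpha_m(y)=\alpha_m(y')$ whenever $[y]$ and $[y']$ are independent. Since the quotient has dimension at least two, $\alpha_m$ is constant. Thus

$$\delta_m(y)=\alpha_m[y]\qquad\text{for all }y.$$

Property (P2) gives $\delta_m(v_m)=0$. Hence $\alpha_m\ne0$ implies $v_m\in F$.

Next apply (P1) to $V_t=(I+tg)V$, where $g$ is any square matrix. We may take $\xi_t=(I+tg)\xi$, and so

$$[g\xi]=\sum_m\delta_m(gv_m)=\Big[g\sum_m\alpha_mv_m\Big].$$

This holds for every $g$, and $F$ is a proper subspace. Therefore $\xi=\sum_m\alpha_mv_m$.

Since $\xi$ was arbitrary, $F$ is spanned by the vectors $v_m$ that it contains. Let $A$ be the set of $m$ for which $v_m\in F$ generically. Then $n\in A$. Also $|A|=f_{j+1}\le f$, because any $f_{j+1}+1$ of the generic vectors $v_m$ are independent.

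*Passing to dimension $q$.* Take $V$ generic in dimension $q$, and let $\xi\in F(V)$. For generic $\pi:\mathbb R^q\to\mathbb R^{j+1}$, (P1) gives $\pi\xi\in\operatorname{span}\{\pi v_m:m\in A\}$. The span of $\xi$ and these $v_m$ has dimension at most $k+1$, so a generic $\pi$ is injective on it. Hence $\xi\in\operatorname{span}\{v_m:m\in A\}$. ∎

Now fix an active pattern with $\sum_nw_n$ minimal. For $j=k+1$, the space $W_n$ has generic dimension $w_n$. If $F_n\ne W_n$ in this dimension, Lemma 4 gives a set $A$ with $|A|<w_n$. Assigning $A$ to sample $n$ loses no element of $\mathcal B$ in dimension $q$. The new pattern would be active, contradicting minimality. Therefore

$$F_n=W_n\quad\text{for all }n,\text{ generically for }j=k+1.\tag{7}$$

### B.3 Sufficiency, Step II

For the rest of the proof, $v_n\in\mathbb R^{k+1}$ is generic. Put

$$E=\sum_nc_n\otimes W_n,\qquad E_0=\operatorname{span}\{c_n\otimes v_n\}\subseteq E.$$

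By (6), $\dim E_0=N$. By (3), $\mathcal B$ is the kernel of

$$\Phi_H:\prod_nW_n\to\mathbb R^p\otimes(E/E_0),\qquad b\mapsto\sum_nh_n\otimes(c_n\otimes b_n+E_0).$$

Apply Lemma 2 with $V$ held fixed, varying only $h_n$. The image of $\Phi_H$ then contains $\mathbb R^p\otimes\big((c_n\otimes F_n+E_0)/E_0\big)$ for each $n$. By (7), $\Phi_H$ is onto. Hence

$$\dim\mathcal B=\sum_nw_n-p(\dim E-N).$$

An active pattern has some $w_n\ge2$. So (7) shows that $\mathcal B$ strictly contains $\prod_n\mathbb Rv_n$. We conclude that

$$\sum_n(w_n-1)>p(\dim E-N).\tag{8}$$

### B.4 Sufficiency, Step III

**Lemma 5.** *Let $R_m$ be fixed subspaces of dimension at most two. Suppose that the sum $\sum_mR_m\otimes v_m$ is not direct for generic $v_m\in\mathbb R^{k+1}$. Then there is a fixed subspace $U'\ne0$ such that this sum generically meets $U'\otimes\mathbb R^{k+1}$ in dimension at least $k\dim U'$.*

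*Proof.* Replace the $R_m$ by fixed subspaces of them with minimal total dimension, subject to the sum being generically not direct. Define $R'_m(V)$ from the relations, as in (5). By minimality, $R'_m(V)\ne0$ whenever $R_m\ne0$.

Let $V^{-i}$ be obtained by deleting coordinate $i$ from every $v_m$. Every relation for $V$ is a relation for $V^{-i}$, so $R'_m(V)\subseteq R'_m(V^{-i})$.

Suppose that $R'_m\ne R_m$ for generic vectors in $\mathbb R^k$. Then $R'_m(V)$ and $R'_m(V^{-i})$ are both lines, so they are equal for every $i$. The line $R'_m(V)$ thus depends on no coordinate of $V$, and is fixed. It could replace $R_m$, contradicting minimality.

Hence $R'_m=R_m$ in dimension $k$ for all $m$. Put $U'=\sum_mR_m\neq0$. By (5), the sum in dimension $k$ equals $U'\otimes\mathbb R^k$. It is a projection of the sum in dimension $k+1$, which lies in $U'\otimes\mathbb R^{k+1}$. ∎

**The subspace.** Choose a fixed subspace $U\subseteq\mathbb R^T$ of maximal dimension such that, generically,

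$$\dim\big(E\cap(U\otimes\mathbb R^{k+1})\big)\ge k\dim U.\tag{9}$$

The zero subspace qualifies, so $U$ exists. Use bars for images modulo $U$. By maximality, every fixed nonzero subspace $U'\subseteq\mathbb R^T/U$ generically satisfies

$$\dim\big(\bar E\cap(U'\otimes\mathbb R^{k+1})\big)<k\dim U'.\tag{10}$$

Let $O=\{n:\bar c_n\ne0\}$, so that $|O|=N-z(U)$. By (10), no sample in $O$ is free. For every sample $m$, define the fixed subspace

$$P_m=\operatorname{span}\{\bar c_n:n\in O,\ m\in A_n\}.$$

Then $\bar c_m\in P_m$ and $\bar E=\sum_mP_m\otimes v_m$. Call $m$ *thin* if $P_m=\mathbb R\bar c_m$, and *thick* otherwise. Put

$$E_1=\sum_{m\text{ thick}}P_m\otimes v_m,\qquad e_1=\dim E_1,$$

and let $\tau$ be the number of thick samples in $O$.

**Claim 1: $e_1\ge2\tau$.** For each thick $m\in O$, choose a fixed plane $R_m\subseteq P_m$. By Lemma 5 and (10), the sum of the spaces $R_m\otimes v_m$ is direct.

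**Claim 2: the vectors $\bar c_n\otimes v_n$, for thin $n\in O$, are independent modulo $E_1$.** Otherwise, for some thin $n\in O$, the full family $(P_m)$ generically has a relation with nonzero $n$-th entry. Then (5) gives $\bar c_n\otimes\mathbb R^{k+1}\subseteq\bar E$, contradicting (10).

Put $x=e_1-\tau$. Claim 1 gives $x\ge\tau$, and Claim 2 gives $\dim\bar E=|O|+x$. Together with (9), this yields

$$\dim E-N\ge k\dim U-z(U)+x.\tag{11}$$

**Claim 3: there are at most $(k+1)e_1$ pairs $(n,m)$ with $n\in O$ thin, $m$ thick and $m\in A_n$.** Define $P'_m$ from the relations among the thick samples only. These relations lie in $\prod_mP'_m$, so

$$\sum_{m\text{ thick}}\dim(P_m/P'_m)\le e_1.$$

Fix a thick $m$. For each pair $(n,m)$ in the claim, the vector $\bar c_n\otimes v_n$ lies in $P_m\otimes\mathbb R^{k+1}$. By (5), $P'_m\otimes\mathbb R^{k+1}\subseteq E_1$. By Claim 2, these vectors are therefore independent modulo $P'_m\otimes\mathbb R^{k+1}$. So there are at most $(k+1)\dim(P_m/P'_m)$ of them. Summing over $m$ proves the claim.

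**The count.** The sum $\sum_{n\in O}(w_n-1)$ counts the pairs $(n,m)$ with $n\in O$ and $m\in A_n\setminus\{n\}$. There are three kinds.

- Pairs with $n$ thick number at most $(k-1)\tau$.
- Pairs with $n$ thin and $m$ thick number at most $(k+1)e_1$.
- If both are thin, then $0\ne\bar c_n\in P_m=\mathbb R\bar c_m$, so $m$ is in the class of $n$. For a given $n$, there are at most $\min\{\beta_n(U),k\}-1$ such pairs.

The first two kinds total at most $(k+1)x+2k\tau\le(3k+1)x\le px$. Each sample outside $O$ has $w_n-1\le k$. Hence

$$\sum_n(w_n-1)\le k\,z(U)+\sum_{n\in O}\big(\min\{\beta_n(U),k\}-1\big)+px.$$

Subtracting $p$ times (11) gives

$$\sum_n(w_n-1)-p(\dim E-N)\le\Gamma_{p,k}(U)-pk\dim U\le0.$$

This contradicts (8), and part (b) is proved. ∎

### B.5 The factor of two

Let $k\ge2$, $T=2$, $N=2k-1$ and $c_n=(1,n)^\top$. The zero subspace has load $0$. A line has load at most $d_1+k+N(k-1)$, and $\mathbb R^2$ has load $(d_1+k)(2k-1)$. So the load condition of Theorem 1(b) holds for all large $d_1$.

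Now take $d_2=2k-3$. There are $d_2+1$ vectors $c_m\otimes v_m$ with $m\ne1$, so they are dependent modulo $c_1\otimes\mathbb R^{d_2}$. Thus (4) fails. Its proof used only rigidity, so $S$ is not $(p,d_2)$-rigid for any $p$. By Lemma 1(i), $S$ does not leak.

## C Proof of Theorem 2

Put $\rho=K/N$, so that $\rho\to0$.

**Below the threshold.** Taking $U=\mathbb R^T$ in Theorem 1(a) shows that leakage requires

$$T\ge\frac{d_1}{d_1+1}\Big(\frac N{d_1}+\frac N{d_2}\Big).$$

This settles the case where the second term of $T^*$ is the larger one.

If $T\le(1-\varepsilon)\rho^{-1}\ln N$, the expected number of unused samples is $N(1-\rho)^T\ge N^{\varepsilon-o(1)}$. The events that two given samples are unused are negatively correlated, so the variance is at most the mean. By Chebyshev's inequality, some sample is unused with probability tending to one.

**Above the threshold.** Fix two partitions $R_1,\dots,R_{d_1}$ and $C_1,\dots,C_{d_2}$ of the samples, each as even as possible. There are at most $(N+1)^2$ distinct sets $R_i\cup C_j$. Each has size at most $n_0=\lceil N/d_1\rceil+\lceil N/d_2\rceil$. For large $N$,

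$$n_0=o(N),\qquad n_0\le\frac T{1+\varepsilon/2},\qquad\ln N\le\rho T=o(T).$$

By Lemmas 1 and 3, it suffices to show that all these sets are independent with probability tending to one. Independence modulo $2$ implies independence over $\mathbb R$. We therefore bound the expected number of their nonempty subsets whose columns sum to zero modulo $2$.

A given set of $w\le n_0$ samples has this property with probability $r_w^T$. Here $r_w$ is the probability that its intersection with one batch has even size. That size $X$ is hypergeometric, with variance

$$\sigma_w^2=w\rho(1-\rho)\frac{N-w}{N-1}=(1-o(1))\,w\rho,$$

uniformly in $w\le n_0$.

Every hypergeometric variable is distributed as a sum of independent Bernoulli variables [22]. If their means are $\theta_i$, then

$$|\mathbb E(-1)^X|=\prod_i|1-2\theta_i|=\prod_i\sqrt{1-4\theta_i(1-\theta_i)}\le e^{-2\sigma_w^2}.$$

Hence $r_w\le(1+e^{-2\sigma_w^2})/2$.

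Choose $\delta>0$ with $(1-2\delta)(1+\varepsilon)\ge1+\varepsilon/2$. Choose $L>\delta$ with $2^{1/(1+\varepsilon/2)}(1+e^{-L})/2<1$. We split the sizes $w$ into three ranges.

- **$w\rho\le\delta$.** We have $(1+e^{-2s})/2\le1-s+s^2\le e^{-s(1-s)}$ for $s\ge0$. So $r_w\le e^{-(1-2\delta)w\rho}$ for large $N$. There are at most $N^w$ sets of size $w$, so this range contributes at most $\sum_{w\ge1}N^{-\varepsilon w/2}=o(1)$.
- **$\delta<w\rho\le L$.** Here $r_w\le(1+e^{-\delta})/2<1$ and $w\le LT/\ln N=o(T)$. The number of subsets is at most $(N+1)^2\sum_{w\le LT/\ln N}\binom Tw=e^{o(T)}$. This range contributes $o(1)$.
- **$w\rho>L$.** Here $r_w\le(1+e^{-L})/2$, and there are at most $(N+1)^22^{n_0}$ subsets. By the choice of $L$, this range contributes $o(1)$.

The total tends to zero. ∎

## D Proof of Theorem 3

**Sufficiency.** Form a bipartite graph whose vertices are the batches. Each sample is an edge joining its two batches. The graph is $K$-regular and, by hypothesis, simple. The columns corresponding to a forest are independent.

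By König's theorem, the edges split into perfect matchings $C_1,\dots,C_K$. Put $C_j=\emptyset$ for $K<j\le d_2$. We check the hypothesis of Lemma 3 with $(p,q)=(d_1,d_2)$. For an empty $C_j$, the $K\le d_1$ matchings give the required splitting.

For $j\le K$, contract the edges of $C_j$. A set of $s\ge1$ contracted vertices comes from $s$ batches of each epoch. It spans at most $s\min\{s,K\}-s$ remaining edges. This is at most $K(s-1)$, because $s(s-1)\le K(s-1)$ for $s\le K$ and $s(K-1)\le K(s-1)$ for $s\ge K$.

Nash-Williams' theorem [21] states that a multigraph splits into $K$ forests if every nonempty set of $s$ vertices spans at most $K(s-1)$ edges. So the contracted graph splits into $K\le d_1$ forests. Each of them, together with $C_j$, is a forest in the original graph. Lemmas 3 and 1 now show that $S$ leaks.

**Necessity.** Let $d_1=d_2=d$, and suppose that $S$ leaks. The rows of each epoch have the same sum, so the column space $U$ has dimension at most $2N/K-1$. Theorem 1(a) gives

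$$2dN\le(d+1)d\,(2N/K-1).$$

Hence $K<d+1$. If two samples share both batches, then $d\ge K\ge2$ and $\Gamma_{d,d}(0)>0$. This contradicts Theorem 1(a). ∎

## E Proofs of the Corollaries

### E.1 Corollary 1

The case $d<\omega$ is Theorem 1(a). Let $d\ge2\omega+5$. If $\omega=1$, then $z(U)\le\dim U$ for all $U$. The columns are then independent, so $S$ leaks.

For $\omega\ge2$, put $k=\lceil2(\omega+1)/3\rceil$. Then $2\le k\le\omega$ and $3k\le2\omega+4<d$. Comparing the two terms of (2) separately gives

$$\Gamma_{d,k}(U)\le\frac{d+k}{2\omega}\,\Gamma_{\omega,\omega}(U)\le\frac{(d+k)(\omega+1)}2\dim U\le dk\dim U.$$

The last step uses $1/d+1/k\le2/(\omega+1)$. Theorem 1(b) applies. ∎

### E.2 Corollary 2

The negative statement is Theorem 1(a) with $U=\mathbb R^T$ and $T=\nu N/K$.

For the positive statement, fix $U$. Form disjoint groups of samples: a singleton for each $c_n\in U$, and $\lfloor\beta/2\rfloor$ pairs from each class of size $\beta$. Let $g$ be the number of groups.

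Each column has squared norm $\nu$, and distinct columns have inner product $0$ or $1$. So each group $\alpha$ gives a unit vector $u_\alpha=\sum_{n\in\alpha}\lambda_nc_n\in U$ with $\sum_{n\in\alpha}\lambda_n^2\le1/(\nu-1)$. Each sample meets $\nu(K-1)$ others. By the Cauchy–Schwarz inequality,

$$\sum_{\alpha'}\langle u_\alpha,u_{\alpha'}\rangle^2\le\mu:=1+\frac{2\nu(K-1)}{(\nu-1)^2}.$$

Let $M$ be the Gram matrix of the $u_\alpha$. The standard bound $(\operatorname{tr}M)^2\le\operatorname{rank}(M)\|M\|_F^2$ gives $g\le\mu\dim U$.

Take $k=\lfloor(d-1)/3\rfloor\ge2$. A class of size $\beta\ge2$ contributes at most $k\beta\le3k\lfloor\beta/2\rfloor$ to the load. Therefore

$$\Gamma_{d,k}(U)\le(d+k)g\le(d+k)\mu\dim U.$$

The bound on $K$ gives $\mu\le(d-3)/4\le dk/(d+k)$. So Theorem 1(b) applies. ∎

### E.3 Corollary 3

Let the rows of $Q$ form a basis of $\ker\Theta_1^\top$. The map $h\mapsto(Qh,\Theta_1^\top h+\theta_0)$ is an affine bijection. By the Hessian assumption, $H\mapsto(Qh_n,v_n)_{n\le N}$ is therefore a local diffeomorphism almost everywhere. Under such a map, the preimage of a null set is null.

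Applying $Q$ to the weight gradients gives the observations (1) for the data $(Qh_n,v_n)$ at width $(d_1-d_2,d_2)$. For almost every $H$, these observations determine those data, and in particular $V$. The vectors $c_n\otimes v_n$ are then independent, since otherwise the $Qh_n$ would not be unique. So the full weight gradients determine $H$.

For the example in Section 4.4, write $\ell_n(u)=\phi\big(\sum_j\gamma_j\sigma(u_j)\big)$. Here $\sigma=\tanh$, $\phi$ is the logistic loss for the label of sample $n$, and every $\gamma_j$ is nonzero. When no $u_j$ is zero, the Hessian determinant equals

$$\prod_j\big(\phi'\gamma_j\sigma''(u_j)\big)\cdot\Big(1-\frac{\phi''}{\phi'}\sum_j\frac{\gamma_j\sigma'(u_j)}{2\sigma(u_j)}\Big).$$

As all $u_j\to\infty$, the product is nonzero and the last factor tends to $1$. The determinant is analytic and not identically zero, so it vanishes only on a null set. ∎
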